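# Independence bounds for distributed source coding with a shared seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-shot Slepian-Wolf protocol of Sharma and Warsi, two encoders apply two-universal hash functions driven by the same seed. We ask what can be guaranteed when each hash function is good by itself but the two are arbitrarily dependent. For every finite memoryless source, two-universality guarantees the rates of successive decoding and nothing more. If neither source is a function of the other and $I(X;Y)>0$, then $2^{nI(X;Y)/2}$-wise independence of each function guarantees the whole interior of the Slepian-Wolf region at block length $n$. The constant $1/2$ is the best possible over this class of sources. If in addition $2I(X;Y)\le H(X,Y)$, a constant order of independence suffices at each interior rate pair. These bounds on independence follow from one-shot bounds. Finally, uniformly random binnings of any number of memoryless sources may be coupled arbitrarily, provided that no two of the sources determine each other.

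## I. Introduction

Slepian and Wolf showed that correlated sources can be compressed separately at the total rate of a joint encoder [1]. The usual proof bins each source at random [2], and it uses very little of this randomness. Linear maps suffice [3], and so do two-universal hash functions [4] and more general ensembles [5]. Renner and Wolf based their one-shot compression bounds on hashing [6]. In Ref. [7], Sharma and Warsi extended this approach to two encoders by means of a one-shot typical set. Bounds that are tight to the third order were later given in Ref. [8].

The protocol of Ref. [7] gives one seed $U$ to both encoders and asks only that each hash function be two-universal. Its sum-rate bound, however, needs the two collision probabilities to multiply. They do so if $U$ has two independent halves, so the existence theorem of Ref. [7] is not in question. But the protocol raises a natural problem. How random must each hash function be, *on its own*, for the pair to work however the two depend on each other?

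The closest earlier work that we know of concerns linear codes. Körner and Marton use one linear map at both encoders to compute the sum of two binary sources [9]. In Ref. [10], Zhu, Lim and Gastpar show that codes which are good for such a computation can be bad for recovering the sources. In particular, nested linear codes can miss part of the Slepian-Wolf region even under optimal decoding. That example rests on a match between the algebra of the code and that of the source. The order of independence that an algorithm needs from a single hash function is also well studied (see for example Ref. [11]). We know of no corresponding result for a dependent pair of encoders.

In this paper, we first show that two-universal pairs can fail for every finite memoryless source, whenever both rates are below the marginal entropies. We then give one-shot bounds for $k$-wise independent pairs. When neither source is a function of the other, they show that the worst-case order of independence needed is exponential, with exponent $I(X;Y)/2$. When exactly one source is a function of the other, the worst-case exponent is $I(X;Y)$. The sources that approach these exponents have a common part. We end with uniformly random binnings for any number of senders.

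Several of our tools are borrowed. The lower bound combines the bivariate polynomials of key predistribution [12], [13] with Siegel's peeling argument for highly independent hashing [14] (see also Ref. [15]). Counting strings by Euler circuits is classical [16], [17]. Balanced two-universal hashing on type classes appears, for randomness extraction, in Ref. [18].

## II. Definition of various hash functions

All alphabets are finite, every letter has positive marginal probability, and logarithms are to the base 2. We write $[M]=\{1,\dots,M\}$.

**Definition 1.** A random function $f:\mathcal X\to[M]$ is *two-universal* if $\Pr\{f(x)=f(x')\}\le 1/M$ for all $x\ne x'$. It is *$k$-wise independent* if its values on any set of at most $k$ points are independent and uniform. It is *uniformly random* if this holds for every $k$.

**Definition 2.** A *hash pair* consists of random functions $f:\mathcal X\to[M_1]$ and $g:\mathcal Y\to[M_2]$ determined by a seed $U$ that is independent of the source. No restriction is placed on their joint distribution.

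## III. Distributed encoding with a shared seed

Let $(X,Y)\sim P_{XY}$. Alice sends $f(X)$ and Bob sends $g(Y)$ to Charlie, who knows $U$ and must output $(X,Y)$. We write $P_e$ for the error probability of his best decoder, averaged over $U$.

**Definition 3.** A nonempty set $\mathcal A\subseteq\mathcal X\times\mathcal Y$ has *parameters* $(\varepsilon_0,p,N,D_1,D_2)$ if

- $\Pr\{(X,Y)\notin\mathcal A\}\le\varepsilon_0$, and $P_{XY}\le p$ on $\mathcal A$;
- its projection $\mathcal Y_0$ on $\mathcal Y$ has at most $N$ elements;
- each set $\mathcal A_y:=\{x:(x,y)\in\mathcal A\}$ has at most $D_1$ elements;
- each set $\{y:(x,y)\in\mathcal A\}$ has at most $D_2$ elements.

The one-shot typical set of Ref. [7] confines $-\log P_X$, $-\log P_Y$ and $-\log P_{XY}$ to windows $[\Xi_{\min},\Xi_{\max}]$. For that set one may take $\log p=-\Xi_{\min}(P_{XY})$, $\log N=\Xi_{\max}(P_Y)$ and $\log D_1=\Xi_{\max}(P_{XY})-\Xi_{\min}(P_Y)$, and similarly for $D_2$.

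For $n$ i.i.d. copies of $(X,Y)$ and rates $R_i\ge0$, we take $M_i=\lceil 2^{nR_i}\rceil$. We abbreviate $H:=H(X,Y)$ and $I:=I(X;Y)$. A rate pair is *interior* if $R_1>H(X|Y)$, $R_2>H(Y|X)$ and $R_1+R_2>H$.

**Definition 4.** A property of hash functions *guarantees* $(R_1,R_2)$ if $P_e\to0$ for every sequence of hash pairs at these rates in which $f$ and $g$ each have the property. The *independence exponent* $\gamma^*$ of the source is the infimum of those $\gamma>0$ for which $2^{n\gamma}$-wise independence guarantees every interior rate pair.

### A. Results

**Theorem 1.** For every memoryless source, the closure of the set of rate pairs guaranteed by two-universality is
$$\{R_1\ge H(X),\ R_2\ge H(Y|X)\}\ \cup\ \{R_1\ge H(X|Y),\ R_2\ge H(Y)\}.\tag{1}$$
Moreover, if $R_1<H(X)$ and $R_2<H(Y)$, there are two-universal hash pairs with $P_e\to1$.

The region (1) is not convex when $I>0$. We next give one-shot bounds for higher independence.

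**Theorem 2.** Let $0<\varepsilon<1$.

**Lower bound:** Let $X=(K,X')$ and $Y=(K,Y')$, where $K,X',Y'$ are independent and uniform on sets of sizes $J,D_1,D_2$. Let $q$ be a prime power, $t\ge1$ an integer, and $M_i=L_iq^t$ with $L_i$ a multiple of $q$. Suppose that for each $i=1,2$,
$$D_i\le t\qquad\text{or}\qquad k_i\le\frac{\varepsilon^2L_i}{144\,D_i^2J^{2/t}}.\tag{2}$$
Then there is a hash pair in which $f$ is $k_1$-wise independent, $g$ is $k_2$-wise independent, and
$$1-P_e\le2\varepsilon+\frac{D_1+D_2}{q}+\frac{M_1M_2}{q\,JD_1D_2}.\tag{3}$$

**Achievability:** Let the source be arbitrary and let $\mathcal A$ have parameters $(\varepsilon_0,p,N,D_1,D_2)$. Choose an integer $\lambda\ge1$ and a number $1\le M\le M_1$, and put
$$\mu:=D_1^2/M,\qquad\Lambda:=(2N/\varepsilon)^{1/\lambda}.$$
If $g$ is two-universal and $f$ is $k$-wise independent with $k\ge2\lambda(2+\lambda/\mu)$, then
$$P_e\le\varepsilon_0+\varepsilon+\frac{D_2}{M_2}+2pN\left[\lambda+3\Lambda\mu\left(1+\frac N{M_2}\right)\right].\tag{4}$$

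In (3) we have $H(X,Y)=\log(JD_1D_2)$. Decoding can therefore fail although the total length exceeds the joint entropy by nearly $\log q$ bits. In the i.i.d. case the two bounds meet as follows.

**Theorem 3.** Consider memoryless sources with $I>0$.

(a) If $H(X|Y)$ and $H(Y|X)$ are both positive, then
$$\gamma^*\le\max\{0,\ I-H/2\}<I/2.$$
If also $2I\le H$, each interior rate pair is guaranteed by $k$-wise independence for a constant $k$ that depends on the source and the rates. The supremum of $\gamma^*/I$ over sources with both conditional entropies positive is exactly $1/2$.

(b) If exactly one of the two conditional entropies is positive, then $\gamma^*\le I$. The supremum of $\gamma^*/I$ over these sources is exactly $1$.

(c) If both vanish, even uniformly random functions do not guarantee every interior rate pair.

For example, constant independence suffices for a doubly symmetric binary source with $H(X|Y)\ge1/3$.

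### B. Proofs of the results

We need two lemmas. The first concerns strings in $\mathcal X^n$. Let $m\le n$ with $n-m$ bounded. All types refer to the first $m$ positions.

A *cell* $T$ is the set of strings with given letter counts $(n_a)$ in these positions and given letters in the other positions. It is *typical* if $|n_a/m-P_X(a)|\le m^{-1/3}$ for all $a$. A pair of strings in $T$ has a joint type $\tau=(\tau_{ab})$, written as a matrix of counts. We call the pair and its type *generic* if $|\tau_{ab}/m-P_X(a)P_X(b)|\le m^{-1/4}$ for all $a,b$. Each $x\in T$ has
$$V_\tau:=\prod_a n_a!\Big/\prod_{a,b}\tau_{ab}!$$
partners in $T$ of joint type $\tau$.

**Lemma 1.** Let $\xi$ permute the first $m$ positions in a single cycle. Uniformly over typical $T$ and generic $\tau$, the number of $x\in T$ for which $(x,\xi x)$ has type $\tau$ is $(1+o(1))V_\tau$. Moreover, $(x,\xi x)$ is generic for all but $o(|T|)$ strings $x\in T$.

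*Proof.* Consider the directed multigraph on $\mathcal X$ with $\tau_{ab}$ labelled arcs from $a$ to $b$. For large $n$ it is connected, and vertex $a$ has in-degree and out-degree $n_a$. By the BEST theorem [16], it has $\alpha(\tau)\prod_a(n_a-1)!$ Euler circuits, where $\alpha(\tau)$ counts the spanning trees directed towards a fixed root $a_0$.

Choosing a first arc and forgetting the labels gives the strings that we want, read along $\xi$. Each arises $\prod\tau_{ab}!$ times, so their number is
$$V_\tau\cdot\frac{m\,\alpha(\tau)}{\prod_an_a}.$$
The polynomial $\alpha$ is homogeneous of degree $|\mathcal X|-1$. By the matrix-tree theorem, its value at $P_X\times P_X$ is
$$\det\big[P_X(a)\mathbf 1\{a=b\}-P_X(a)P_X(b)\big]_{a,b\ne a_0}=\prod_aP_X(a).$$
The first claim follows by continuity.

For fixed $x$ and uniform $x'\in T$, each $\tau_{ab}$ is hypergeometric with mean $n_an_b/m$ and variance at most $m$. By Chebyshev's inequality, the sum of $V_\tau$ over generic $\tau$ is $(1-o(1))|T|$. Summing the first claim over generic $\tau$ gives the second. ∎

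The second lemma shows that limited independence controls collisions on sets of every size. For $B\subseteq\mathcal Y_0$, define
$$\Gamma(B):=\bigcup_{y\in B}\mathcal A_y,\qquad\rho(B):=|\Gamma(B)|-|f(\Gamma(B))|.$$

**Lemma 2.** Under the achievability assumptions of Theorem 2, with probability at least $1-\varepsilon$,
$$\rho(B)\le\lambda|B|+3\Lambda\mu|B|^2\qquad\text{for all }B\subseteq\mathcal Y_0.\tag{5}$$

*Proof.* A *collision forest* is a forest in which every edge joins two points with the same value of $f$. The largest number of edges in a collision forest on $\Gamma(B)$ is $\rho(B)$. Put $u:=\max\{2,\lceil\lambda/\mu\rceil\}$, so that $2\lambda u\le k$ and $\lambda\le\mu u$.

First fix $B$ of size $b$ with $1\le b\le u$. Let $Z$ count the collision forests on $\Gamma(B)$ with $s:=\lambda b$ edges. A forest with $s$ edges touches at most $2s\le k$ points, so it is a collision forest with probability $M_1^{-s}\le M^{-s}$. Since $|\Gamma(B)|\le bD_1$,
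$$\mathbb E Z\le(\mu b^2/2)^s/s!.$$
If $\rho(B)\ge s+\Lambda\mu b^2/2$, then $Z\ge\binom{\rho(B)}s\ge(\Lambda\mu b^2/2)^s/s!$. By Markov's inequality, this has probability at most $\Lambda^{-s}=(\varepsilon/(2N))^b$. There are at most $N^b$ sets of size $b$, and $\sum_{b\ge1}(\varepsilon/2)^b\le\varepsilon$. Hence, with probability at least $1-\varepsilon$,
$$\rho(B)\le\lambda|B|+\Lambda\mu|B|^2/2\qquad\text{whenever }|B|\le u.\tag{6}$$

Now assume (6) and let $b=|B|>u$. Take a collision forest on $\Gamma(B)$ with $\rho(B)$ edges, and a uniformly random $u$-element subset $B'$ of $B$. Each edge lies inside $\Gamma(B')$ with probability at least
$$\frac{u(u-1)}{b(b-1)}\ge\frac{u^2}{2b^2}.$$
These edges form a collision forest on $\Gamma(B')$. By (6), there are at most $\lambda u+\Lambda\mu u^2/2\le\frac32\Lambda\mu u^2$ of them. Taking the expectation over $B'$ gives $\rho(B)\le3\Lambda\mu b^2$. ∎

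### C. Proof of Theorem 1

If $R_1>H(X)$ and $R_2>H(Y|X)$, Charlie first finds the typical string with Alice's hash value. He then finds the conditionally typical string with Bob's hash value. Each of the two error events involves one hash function only, so two-universality gives $P_e\to0$. The other part of (1) is symmetric.

A rate pair outside (1) either violates the Slepian-Wolf converse or has $R_1<H(X)$ and $R_2<H(Y)$. It remains to treat the latter case.

Fix $\ell\ge2$ and choose $m\in(n-\ell!,n]$ with $m\equiv1\pmod{\ell!}$. Let $\sigma$ be the cyclic shift of the first $m$ positions. For $0<|j|<\ell$, the power $\sigma^j$ is a single cycle, so Lemma 1 applies to it. The hash pair is built in the following steps.

1. **Blocks.** In each $\sigma$-orbit of size $m$ inside a typical cell, choose an independent uniform starting point $x_0$. Cut $x_0,\sigma x_0,\dots,\sigma^{m-2}x_0$ into consecutive runs of length $\ell$. A run is a block if every pair of distinct strings in it is generic. Every remaining string of the cell is a block by itself.

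2. **Slots.** Let $T$ be typical. Strings in shorter orbits have period at most $m/2$, so there are at most $m2^{m(H(X)+o(1))/2}=o(|T|)$ of them. Together with Lemma 1, this shows that $T$ has $o(|T|)$ singleton blocks, whatever the starting points. Since $M_1=o(|T|)$, we can fix a multiple $S_T$ of $M_1$ that always bounds the number of blocks and satisfies
$$S_T=(1+o(1))|T|/\ell.$$
Give each hash value $S_T/M_1$ slots, and place the blocks in the slots by a uniformly random injection. Do this independently for each typical cell, and use independent uniform values on all other strings. This defines $f_0$.

3. **Shared randomness.** Construct $g_0$ on $\mathcal Y^n$ in the same way, independently of $f_0$. Let $\pi$ be an independent uniform permutation of the first $m$ positions. Set $f=f_0\circ\pi$ and $g=g_0\circ\pi$.

*Two-universality.* Distinct strings that are not in the same typical cell collide with probability $1/M_1$. Let $x\ne x'$ lie in a typical cell $T$ and have joint type $\tau$. Let $\beta$ be the probability that $\pi x$ and $\pi x'$ share a block. If $\tau$ is not generic, then $\beta=0$.

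For generic $\tau$, note that $(\pi x,\pi x')$ is uniform over the $|T|V_\tau$ pairs of type $\tau$. A pair in one block has the form $(z,\sigma^jz)$ with $0<|j|<\ell$, and a given pair of this form lies in one run with probability at most $(\ell-|j|)/\ell$. By Lemma 1, for large $n$,
$$\beta\le\frac{1+o(1)}{|T|}\sum_{0<|j|<\ell}\frac{\ell-|j|}{\ell}=(1+o(1))\frac{\ell-1}{|T|}\le\frac1{S_T}.$$
In both cases,
$$\Pr\{f(x)=f(x')\}=\beta+(1-\beta)\frac{S_T/M_1-1}{S_T-1}\le\frac1{M_1},$$
because the middle expression is nondecreasing in $\beta$ and equals $1/M_1$ at $\beta=1/S_T$. The same argument applies to $g$.

*Probability of error.* The source distribution is invariant under $\pi$, so we may analyze $(f_0,g_0)$. With probability $1-o(1)$, both $X^n$ and $Y^n$ lie in blocks of size $\ell$. Let $i$ and $i'$ be their positions in these blocks.

All pairs in the product of the two blocks have the same hash values. This product splits into $2\ell-1$ diagonals, according to the value of $i-i'$. The $\ell-|i-i'|$ pairs on a diagonal are simultaneous shifts of each other, so they are equally likely. A decoder is correct on at most one of them.

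For a fixed source pair, each value of $(i,i')$ has probability at most $1/\ell^2$ over the starting points. Therefore
$$1-P_e\le o(1)+\frac1{\ell^2}\sum_{i,i'}\frac1{\ell-|i-i'|}=o(1)+\frac{2\ell-1}{\ell^2}.$$
Letting $\ell$ grow slowly enough with $n$ gives $P_e\to1$. ∎

### D. Proof of the lower bound in Theorem 2

A *class* is the set of points of $\mathcal X$ with a given value $c$ of $K$. Call a function $h:\mathcal X\to[L_1]$ *good* if every nonempty $Z\subseteq\mathcal X$ with $|Z|\le k_1$ satisfies at least one of the following:

(i) some point of $Z$ shares its value of $h$ with no other point of $Z$;

(ii) some class meets $Z$ in at least one and at most $t$ points.

We claim that a uniformly random $h$ is good with probability at least $1-\varepsilon$. If $D_1\le t$, then (ii) always holds. Otherwise, a violating set of size $z$ lies in a union of at most $z/t$ classes, and there are at most $J^{z/t}(eD_1)^z$ such sets. On a violating set, $h$ takes at most $z/2$ values. When its values are exposed one at a time, at least $z/2$ of them repeat an earlier value. This has probability at most $2^z(k_1/L_1)^{z/2}$. By (2), the total probability is at most
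$$\sum_{z\ge1}\left(2eD_1J^{1/t}\sqrt{k_1/L_1}\right)^z\le\sum_{z\ge1}(\varepsilon/2)^z\le\varepsilon.$$

Identify $[L_1]$ with $\mathbb F_q\times[L_1/q]$, and likewise $[L_2]$. Write $s_i$ for the first coordinate of a label $i$. Identify $\mathbb F_q^t$ with the polynomials of degree less than $t$. All choices in the following steps are independent and uniform.

1. **Shared polynomials.** For each value $c$ of $K$, choose a polynomial $Q_c(s,s')$ over $\mathbb F_q$ of degree less than $t$ in each variable.

2. **Alice's function.** Choose $h:\mathcal X\to[L_1]$ and $w_1:[L_1]\to\mathbb F_q^t$. Call $x$ *regular* if $h$ is good and $s_{h(x)}\ne s_{h(x')}$ for every other $x'$ in its class. For a regular $x$ in class $c$, put
$$f(x):=\big(h(x),\ Q_c(s_{h(x)},\cdot)+w_1(h(x))\big).$$
For any other $x$, use a fresh element of $\mathbb F_q^t$ as the second component.

3. **Bob's function.** Define $g$ in the same way, with $L_2$, $k_2$, its own labels, its own table $w_2$, and the polynomials $Q_c(\cdot,s')$.

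*Independence.* Condition on $h$. It suffices to show that the second components of $f$ are independent and uniform on every set $Z$ of at most $k_1$ regular points. We use induction on $|Z|$.

In case (i), one point uses an entry of $w_1$ that no other point of $Z$ uses. Its second component is uniform and independent of the others, and we remove it.

In case (ii), a class $c$ contributes at most $t$ points, and their evaluation points $s_{h(x)}$ are distinct. By polynomial interpolation, the corresponding polynomials $Q_c(s_{h(x)},\cdot)$ are independent and uniform. No other point of $Z$ uses $Q_c$, and $Q_c$ is independent of $w_1$, so we may remove these points.

Since $h$ is itself uniformly random, $f$ is exactly $k_1$-wise independent. Similarly, $g$ is $k_2$-wise independent.

*Probability of error.* The probability that $X$ or $Y$ is not regular is at most $2\varepsilon+(D_1+D_2)/q$. Fix the seed. If $x$ and $y$ are regular and have the same value $c$ of $K$, their messages $(i,\phi)$ and $(j,\psi)$ satisfy
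$$\big(\phi-w_1(i)\big)(s_j)=\big(\psi-w_2(j)\big)(s_i),$$
since both sides equal $Q_c(s_i,s_j)$. This equation does not involve $c$, and exactly $M_1M_2/q$ message pairs satisfy it. Each message pair is decoded to at most one source pair, which has probability at most $1/(JD_1D_2)$. This proves (3). ∎

### E. Proof of achievability in Theorem 2

As in Ref. [7], Charlie outputs the pair in $\mathcal A$ with the received hash values if there is exactly one. Define the events
$$\begin{aligned}
E_0&:=\{(X,Y)\notin\mathcal A\},\\
E_1&:=\{f\text{ violates (5)}\},\\
E_2&:=\{\exists\,y'\ne Y:\ (X,y')\in\mathcal A,\ g(y')=g(Y)\}.
\end{aligned}$$
Their probabilities are at most $\varepsilon_0$, $\varepsilon$ and $D_2/M_2$.

Fix a seed outside $E_1$, and let $B_j:=\mathcal Y_0\cap g^{-1}(j)$. Consider the pairs $(x,y)\in\mathcal A$ with $y\in B_j$ for which $E_2$ does not occur. Each is determined by its first coordinate $x\in\Gamma(B_j)$.

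If such a pair is not decoded, some other pair $(x',y')\in\mathcal A$ has $y'\in B_j$ and $f(x')=f(x)$. Since $E_2$ does not occur, $x'\ne x$. Thus $x$ shares its hash value with another point of $\Gamma(B_j)$, and at most $2\rho(B_j)$ points do so. For this seed, the probability of an error outside $E_0\cup E_2$ is therefore at most
$$2p\sum_j\rho(B_j)\le2p\Big(\lambda N+3\Lambda\mu\sum_j|B_j|^2\Big).$$
The right side depends on $g$ alone. Two-universality gives $\mathbb E\sum_j|B_j|^2\le N+N^2/M_2$, and (4) follows. ∎

### F. Proof of Theorem 3

*Upper bounds.* Fix an interior rate pair and suppose that $a:=H(X|Y)>0$. Choose $r$ with $\max\{a,H-R_2\}<r\le R_1$. The usual weakly jointly $\delta$-typical set has parameters $\varepsilon_0=o(1)$ and
$$p=2^{-n(H-\delta)},\quad N=2^{n(H(Y)+\delta)},\quad D_1=2^{n(a+2\delta)},\quad D_2=2^{n(H(Y|X)+2\delta)}.$$
Apply (4) with $M=2^{nr}$, $\varepsilon=1/n$ and a fixed integer $\lambda>1+H(Y)/\delta$. Then $\Lambda\le2^{n\delta}$ for large $n$, and the last term of (4) is at most
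$$2\lambda\,2^{-n(a-2\delta)}+6\cdot2^{-n(r-a-7\delta)}+6\cdot2^{-n(r+R_2-H-8\delta)}.$$
For small $\delta$, this and $D_2/M_2$ tend to zero. The order of independence used is $O(1+2^{n(r-2a)})$.

The number $r-2a$ can be made arbitrarily close to $\max\{-a,\gamma_1\}$, where
$$\gamma_1:=H(Y)-H(X|Y)-R_2.$$
So the rate pair is guaranteed by $2^{n\gamma}$-wise independence for every $\gamma>\max\{0,\gamma_1\}$, and by constant independence if $\gamma_1<0$. If $H(Y|X)>0$, the same holds with $\gamma_2:=H(X)-H(Y|X)-R_1$.

In case (a) both statements apply, and
$$\gamma_1+\gamma_2=2I-R_1-R_2<2I-H.$$
Hence $\min\{\gamma_1,\gamma_2\}<I-H/2$. Since $H>I>0$, the upper bounds in (a) follow. In case (b) we may assume that $H(Y|X)=0$. Then $H(Y)=I$, so $\gamma_1<I$.

*Lower bounds.* Let $t\ge8$, and let each letter of $K$ consist of $2t^2$ uniform bits. We apply the lower bound of Theorem 2 to $n$ copies of the source, with $J=2^{2t^2n}$, $q=2^{3n}$ and $\varepsilon=1/n$.

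For (a), let each letter of $X'$ and of $Y'$ be one uniform bit. Then $I=2t^2$ and $H=2t^2+2$. Take the interior pair $R_1=R_2=t^2+2$, so that $L_i=2^{n(t^2-3t+2)}$. Condition (2) allows
$$k_i=\big\lfloor2^{n(t^2-7t)}/(144n^2)\big\rfloor.$$
The last term of (3) is $2^{-n}$, so $P_e\to1$. With the upper bound, this gives
$$t^2-7t\le\gamma^*\le t^2-1,$$
and $\gamma^*/I\to1/2$ as $t\to\infty$.

For (b), keep $X'$ and make $Y'$ constant. Then $I=2t^2$ and $H=2t^2+1$. Take the interior pair $R_1=2t^2-3t$, $R_2=3t+3$, so that $L_1=2^{n(2t^2-6t)}$ and $L_2=q$. Since $D_2=1$, condition (2) puts no restriction on $k_2$. It allows $k_1=\lfloor2^{n(2t^2-10t-2)}/(144n^2)\rfloor$. Again (3) gives $P_e\to1$. Thus $\gamma^*\ge2t^2-10t-2$ and $\gamma^*/I\to1$.

For (c), relabel the letters so that $X=Y$. Let $f=g$ be one uniformly random function of rate $2H/3$. The rate pair is interior, but Charlie receives two copies of a single message of rate below $H$. Hence $P_e\to1$. ∎

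## IV. More than two senders

Let $(X_1,\dots,X_d)$ be a memoryless source. Sender $j$ applies a function $f_j:\mathcal X_j^n\to\{0,1\}^{\lceil nR_j\rceil}$, where $R_j>0$. The receiver knows the functions and must recover all the sources.

**Theorem 4.** Suppose that $H(X_i|X_j)+H(X_j|X_i)>0$ for all $i\ne j$. Let each $f_j$ be uniformly random, with an arbitrary joint distribution. Then $P_e$ differs by $o(1)$ from its value for independent $f_1,\dots,f_d$. In particular, $P_e\to0$ in the interior of the Slepian-Wolf region.

We use two known results.

- **Output statistics of random binning** [19, Theorem 1]. Let $Z$ be memoryless side information, and let the binnings be independent and uniformly random. Suppose that $\sum_{j\in S}R_j<H(X_S|Z)$ for every nonempty set $S$ of senders. Then the joint law of $Z^n$ and the bin indices is within expected $\ell_1$ distance $o(1)$ of the product of $P_{Z^n}$ and the uniform law.
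- **Bounded differences** [20]. Suppose that a function of independent variables changes by at most $c_x$ when variable $x$ is changed. Then it deviates from its mean by more than $\eta$ with probability at most $2\exp(-2\eta^2/\sum_xc_x^2)$.

*Proof.* We prove a more general statement. Let $X_1,\dots,X_d$ and $Z$ be defined on a finite space $\Omega$, and let $P$ be the product measure on $\Omega^n$. Let $P_{z,c}$ be the restriction of $P$ to the event that $Z^n=z$ and the tuple of messages is $c$. For each $z$, let $\varphi_z$ be a real function of nonnegative measures on $\Omega^n$ that is 1-Lipschitz in the $\ell_1$ norm. Put
$$\Phi:=\sum_{z,c}\varphi_z(P_{z,c}).$$
We claim that $\mathbb E\Phi$ differs by $o(1)$ from its value for independent functions, uniformly in the $\varphi_z$ and in the coupling. Taking $\Omega$ to be the source alphabet, $Z$ constant and $\varphi(\nu)=\max_\omega\nu(\omega)$ gives the theorem. The $\ell_1$ distance in the first quoted result is also of this form.

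We use induction on $d$, the case $d\le1$ being trivial. Assume that $X_d$ has the largest entropy $H_*$, and let $\mathcal T:=\{j<d:H(X_j)=H_*\}$. For $j\in\mathcal T$ we have $H(X_j|X_d)=H(X_d|X_j)>0$. Choose $0<\delta<\min_jR_j$ so that
$$d\delta<H(X_j|X_d)\ \ (j\in\mathcal T),\qquad\delta<H_*-H(X_j)\ \ (j<d,\ j\notin\mathcal T).$$

1. **Breaking ties.** Let $W\in\mathcal W$ consist of the first $\lceil n\delta\rceil$ bits of each message $j\in\mathcal T$. Apply the induction hypothesis to these shortened functions, with side information $X_d$. The first quoted result then shows that
$$\Delta:=\sum_{x,w}\big|P(X_d^n=x,W=w)-P(x)/|\mathcal W|\big|$$
has expectation $o(1)$. Here $P(x):=P(X_d^n=x)$.

2. **Short descriptions.** Let $S_j$ be the weakly $\delta/3$-typical set of $X_j$. For each $w$, let $\theta_w$ list the restrictions of the $f_j$, $j<d$, to the strings of $S_j$ that are consistent with $w$. For $j\notin\mathcal T$ this is all of $S_j$. By the choice of $\delta$ and the Chernoff bound, with probability $1-o(1)$ all these domains have size at most $2\cdot2^{n(H_*-2\delta/3)}$. Every $\theta_w$ then lies in a fixed set $\Theta$ with
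$$\log|\Theta|=O\big(n2^{n(H_*-2\delta/3)}\big).$$

3. **Trimming.** Let $F_w$ be the event that $W=w$ and $X_j^n\in S_j$ for all $j\le d$. Obtain $G_w$ from $F_w$ by deleting every value $x$ of $X_d^n$ for which
$$P(F_w\cap\{X_d^n=x\})>2P(x)/|\mathcal W|.$$
The event $G_w$ is determined by $\theta_w$. The total mass deleted is at most $2\Delta$, so $G:=\bigcup_wG_w$ satisfies $\mathbb E\,P(G^c)=o(1)$. Restricting $P$ to $G$ changes $\Phi$ by at most $P(G^c)$, whatever $f_d$ is. Grouping the tuples $c$ by their value of $w$, the restricted sum takes the form $\sum_w\Phi_w(\theta_w,f_d)$.

4. **Concentration.** Fix $w$ and $\theta\in\Theta$. Changing $f_d(x)$ changes $\Phi_w(\theta,f_d)$ by at most $4P(x)/|\mathcal W|$ if $x\in S_d$, and not at all otherwise. By bounded differences, a deviation from the mean of more than $1/(n|\mathcal W|)$ has probability at most
$$2\exp\big(-2^{n(H_*-\delta/3)}/(8n^2)\big).$$
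This remains $o(1)$ after a union bound over all $(w,\theta)$.

Thus, with probability $1-o(1)$, the restricted sum is within $1/n$ of its average over an independent copy of $f_d$. The two never differ by more than 2. So replacing $f_d$ by an independent copy changes $\mathbb E\Phi$ by $o(1)$.

Conditioned on this copy, $\Phi$ has the same form in $f_1,\dots,f_{d-1}$, with the 1-Lipschitz functions
$$\nu\mapsto\sum_{c_d}\varphi_z\big(\nu|_{\{f_d(X_d^n)=c_d\}}\big).$$
The induction hypothesis completes the proof. ∎

## V. Conclusions

With independent seeds, two-universal hashing achieves the Slepian-Wolf region. With an arbitrary shared seed, it guarantees only successive decoding. For two memoryless sources that do not determine each other, higher independence restores the interior of the region. The worst-case exponent is $I(X;Y)/2$ when neither source is a function of the other, and $I(X;Y)$ when exactly one is.

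These constants are sharp over the two classes of sources, but we have not determined $\gamma^*$ for each source. Our exponential lower bounds use a common part $K$. We do not know whether bounded independence suffices for a source with no common part and $2I(X;Y)>H(X,Y)$, such as a doubly symmetric binary source with small crossover probability.

## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[2] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[3] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[4] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.*, vol. 18, 1979.

[5] J. Muramatsu and S. Miyake, "Construction of Slepian-Wolf source code and broadcast channel code based on hash property," arXiv:1006.5271.

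[6] R. Renner and S. Wolf, "Simple and tight bounds for information reconciliation and privacy amplification," *ASIACRYPT*, 2005.

[7] N. Sharma and N. A. Warsi, "Non-asymptotic information theoretic bound for some multi-party scenarios," arXiv preprint, December 2011.

[8] S. Chen, M. Effros and V. Kostina, "Lossless source coding in the point-to-point, multiple access, and random access scenarios," arXiv:1902.03366.

[9] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[10] J. Zhu, S. H. Lim and M. Gastpar, "Communication versus computation: Duality for multiple access channels and source coding," arXiv:1707.08621.

[11] M. Pătraşcu and M. Thorup, "On the k-independence required by linear probing and minwise independence," arXiv:1302.5127.

[12] R. Blom, "An optimal class of symmetric key generation systems," *EUROCRYPT*, 1984.

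[13] C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro and M. Yung, "Perfectly-secure key distribution for dynamic conferences," *CRYPTO*, 1992.

[14] A. Siegel, "On universal classes of extremely random constant-time hash functions," *SIAM J. Comput.*, vol. 33, 2004.

[15] M. Thorup, "Simple tabulation, fast expanders, double tabulation, and high independence," arXiv:1311.3121.

[16] T. van Aardenne-Ehrenfest and N. G. de Bruijn, "Circuits and trees in oriented linear graphs," *Simon Stevin*, vol. 28, 1951.

[17] P. Whittle, "Some distribution and moment formulae for the Markov chain," *J. Roy. Statist. Soc. B*, vol. 17, 1955.

[18] B. Regula and H.-C. Cheng, "Sharp one-shot bounds and optimal exponents of universal randomness extraction," arXiv:2611.33270.

[19] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," arXiv:1203.0730.

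[20] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.
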